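# Approximating Diffusive Max–Min Stencils in $O(NT^{1-\delta})$ Work in Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear stencils built from finitely many affine pieces by taking maxima and minima, possibly with an early-exercise payoff. We assume that the stencil is *diffusive*: its weights are nonnegative, nondegenerate and nearly centered, and its coefficients vary smoothly on the scale $\sqrt T$. Such stencils arise from multi-asset American options, uncertain volatility, and stochastic control problems and games.

For every fixed dimension and every $c>0$, we give a randomized algorithm that evolves a grid of $N$ cells, of side at least $\sqrt T$, for $T$ steps to additive error $T^{-c}$ in $O(NT^{1-\delta})$ expected work. The constant $\delta>0$ is not explicit, and depends on $c$ and the parameters of the stencil class. The initial and boundary data are arbitrary bounded values, and nothing is assumed about the free boundary between the pieces. We prove instead that a negligible random perturbation makes this boundary polynomially sparse. Without diffusion, the same work bound would refute the Orthogonal Vectors conjecture, already in one dimension.

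## 1 Introduction

A ***stencil computation*** updates each of $N$ grid cells from its neighbors for $T$ time steps. Loops and tilings do this in $\Theta(NT)$ work. When the update is linear, the ***Fast Fourier Transform (FFT)*** can apply many steps at once [2].

The stencils of option pricing and control are only piecewise linear, because each cell selects among several ***pieces***, such as holding and exercising. Call the selected piece the ***color*** of the cell, and call the interface between colors the ***divider***. An FFT can cross a region of one color, but the divider depends on the unknown solution.

Ahmad, Browne, Chowdhury, Das, Huang and Zhu [1] overcame this difficulty for three one-asset American option problems with constant parameters. They showed that the divider is a single monotone curve that moves at most one cell per step, and obtained $O(T\log^2T)$ work. Their result raises the question of whether nonlinear stencils can be accelerated without such special geometry. With several assets, time-dependent parameters or competing controls, the colored regions can split, merge and reverse direction.

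**Our Contributions.** We show that diffusion can replace the geometric assumptions. The following holds for the diffusive stencils of Definition 2.1, in any fixed dimension and for arbitrary bounded data.

1. For every $b$, the solution is within $T^{-b}$ of a polynomial of constant degree on all but a polynomially small fraction of the space-time blocks of side about $T^{1/40}$ (Theorem 3.9).
2. After a negligible random perturbation, with high probability only a polynomially small fraction of the cells lie near the divider (Theorem 3.11).
3. For every $c$, the final grid can be computed to error $T^{-c}$ in $O(NT^{1-\delta})$ expected work, for some $\delta>0$ depending on $c$ and the class (Theorem 4.3).

Proposition 5.1 shows, conditionally, that the diffusion assumption cannot be dropped. Table 1 compares the bounds.

**Table 1.** Work for $N$ cells and $T$ steps.

| Algorithm | Stencils | Dimension | Output | Work |
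|---|---|---|---|---|
| Loops, tilings | any | any | exact | $\Theta(NT)$ |
| Ahmad et al. [2] | linear, constant weights, periodic grid | any | exact | $O(N\log NT)$ |
| Ahmad et al. [1] | call or put, constant parameters, $N=\Theta(T)$ | 1 | exact | $O(T\log^2T)$ |
| Gregory [12] | linear on one given moving interval, total movement $\mathcal B$ | 1 | exact | $\tilde O(N+T+\mathcal B)$ |
| This paper | any diffusive max–min stencil | any fixed | error $T^{-c}$ | $O(NT^{1-\delta})$ expected |

**How the Algorithm Differs from Existing FFT-based Algorithms.** Bentley et al. [5] and Gregory [12] allow time-dependent weights and moving regions. They take the regions as given, and their costs depend on the size or motion of the boundary. Here the main task is to prove that the unknown boundary is small, and to certify its absence without visiting the cells. We know of no earlier polynomial improvement on $\Theta(NT)$ at arbitrary polynomial precision for this class, even for the maximum of two general diffusive stencils in two dimensions.

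The result is asymptotic. The exponent $\delta$ comes from a compactness argument, and we make no claim of practical speed. For the problems treated in [1], the bounds there remain better.

**Relation to Regularity Theory.** Our stencils discretize Bellman and Isaacs equations. Their solutions need not be smooth: even with two pieces, the Hessian can fail to be Lipschitz [11]. Partial $C^{2,\alpha}$ regularity is known for $C^1$ nonlinearities [3, 8] and for certain nondifferentiable ones [13]. We need approximation of every order, but only in measure. This resembles the regularity that DeVore and Lucier [9] found for conservation laws.

The main new observation is that *finely mixed colors force the solution to obey a single linear equation*. Colors that are not finely mixed become purer at the next scale, so an energy increment in the style of Szemerédi's regularity lemma applies.

Section 3.1 is not new in substance. It adapts the estimates of Krylov and Safonov [15] and Lin [17] to the lattice, following the sliding paraboloid method of Savin [18], Wang [19] and Daniel [8]. Kuo and Trudinger [16] proved earlier lattice estimates of this kind.

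## 2 Diffusive Max–Min Stencils

The grid is $\{1,\dots,n\}^d$, with $N=n^d$ and $n\ge\sqrt T$. A ***cell*** is a pair $z=(x,t)$. The values of $v$ at time $0$ and outside the grid are given numbers in $[-1,1]$. Put $h=T^{-1/2}$ and
$$Y=\{y\in\mathbb Z^d:|y|_\infty\le R\},\qquad Y_0=\{0,\pm e_1,\dots,\pm e_d\}.$$
The ***inputs*** of $(x,t)$ are the cells $(x+y,t-1)$ with $y\in Y$. There are $m$ pieces
$$F_iv(x,t)=\sum_{y\in Y}a_{i,y}(x,t)\,v(x+y,t-1)+f_i(x,t),\qquad i\in I\cup J.$$
The pieces in $I\neq\emptyset$ are ***continuation pieces***. Those in $J$ are ***exercise pieces***, and have $a_{i,y}=0$. The update is
$$v=\max\big\{\Phi\big((F_iv)_{i\in I}\big),\ \Psi\big((F_jv)_{j\in J}\big)\big\},\tag{1}$$
where $\Phi$ and $\Psi$ are fixed formulas made of $\max$ and $\min$. If $J$ is empty, then $\Psi=-\infty$. The color of a cell is an index $i$ with $v=F_iv$ there, with ties broken arbitrarily.

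**Definition 2.1.** The stencil is ***diffusive***, with constants $\kappa>0$ and $C_0,C_1,\dots$, if the following hold on the real box $[1,n]^d\times[1,T]$.

- **(A1) Monotonicity.** For $i\in I$, we have $a_{i,y}\ge0$ and $\sum_ya_{i,y}\le1+C_0/T$.
- **(A2) Diffusion.** For $i\in I$, we have $a_{i,y}\ge2\kappa$ on $Y_0$, and $|\sum_ya_{i,y}-1|+|\sum_y y\,a_{i,y}|\le C_0h$.
- **(A3) Slow variation.** All $a_{i,y}$ and $f_i$ are smooth, and their derivatives of each order $k\ge0$ are bounded by $C_kh^k$.

This is the usual scaling of an explicit monotone scheme with time step $1/T$ and mesh width $\Theta(T^{-1/2})$. It permits smooth local volatility, time-dependent rates, finitely many volatility scenarios [4], and basket, best-of and worst-of payoffs.

Data and payoffs of size $T^{O(1)}$ are handled by rescaling and increasing $c$. Thus the trinomial and the strictly stable Black–Scholes–Merton stencils of [1] are included on grids of side $O(\sqrt T\log T)$. The binomial stencil has no central weight and is not included.

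We count arithmetic operations, comparisons and coefficient evaluations at unit cost. Constants depend only on $d,R,m,\kappa,(C_k)$ and the precision exponents, and $T$ is assumed large. By (A1), one step multiplies the maximum distance between two grids by at most $1+C_0/T$. Hence $|v|\le CT$, and errors made at different steps add, up to a constant factor.

## 3 Properties of the Divider

### 3.1 Estimates for Centered Kernels

A ***kernel*** is a probability vector $A$ on $Y$ with mean zero and $A_y\ge\kappa$ on $Y_0$. Its covariance $\Sigma$ satisfies $\Sigma\ge\kappa\,\mathrm{Id}$ and $\operatorname{tr}\Sigma\le dR^2$. Write $Au(x,t)=\sum_yA_yu(x+y,t-1)$, and, with $A$ ranging over all kernels,
$$\mathcal M^-u=\min_AAu,\qquad \mathcal M^+u=\max_AAu,\qquad Hu=\max_A|Au-u|.$$
An inequality involving these operators holds *on* a set if it holds at each cell of the set whose inputs lie in the set. We use the cylinders
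$$Q_r(x_0,t_0)=\{(x,t):|x-x_0|_\infty\le r,\ |t-t_0|\le r^2\},\qquad Q_r=Q_r(0,0).$$

Lemma 3.1 shows that a walk driven by kernels can reach any nearby ball.

**Lemma 3.1.** *For each $\rho>0$ there is $c_1>0$ such that the following holds for large $k$. Let a walk $(X_j)$ use an adaptively chosen kernel at each step, and let $|x_1-X_0|\le\sqrt k$. Then $|X_k-x_1|\le\rho\sqrt k$ with probability at least $c_1$.*

*Proof.* Let $\Gamma(\xi,\sigma)=\sigma^{-\gamma}e^{-\beta|\xi|^2/\sigma}$, with $\beta=1/(2\kappa)$ and $\gamma=\beta dR^2$. For each kernel covariance,
$$\tfrac12\operatorname{tr}(\Sigma D^2\Gamma)-\partial_\sigma\Gamma\ \ge\ \Gamma\Big(\frac{\gamma-\beta\operatorname{tr}\Sigma}{\sigma}+\frac{\beta(2\beta\kappa-1)|\xi|^2}{\sigma^2}\Big)\ \ge\ 0.$$
Fix $\sigma_0\in(0,1]$ and put $\xi_j=(X_j-x_1)/\sqrt k$. By Taylor's theorem, each increment of $\Gamma(\xi_j,\sigma_0+1-j/k)$ has expectation at least $-O(k^{-3/2})$. Therefore
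$$\mathbb E\,e^{-\beta|\xi_k|^2/\sigma_0}\ge\sigma_0^\gamma\big(2^{-\gamma}e^{-\beta}-o(1)\big).$$
The event $|\xi_k|>\rho$ contributes at most $e^{-\beta\rho^2/\sigma_0}$. For small $\sigma_0$ this is less than half of the right side. ∎

A ***paraboloid of opening*** $a>0$ is a function
$$P_{a,\xi,\tau}(x,t)=a(t-\tau-|x-\xi|^2).$$
It satisfies $HP\le Ca$. It ***touches*** $u$ at $z$ if $P(z)\ge u(z)$ and $P<u$ at all earlier cells of the domain.

**Lemma 3.2.** *Suppose $u(z)\ge\mathcal M^-u(z)-\alpha a$ with $\alpha\ge0$. The set of $(\xi,\tau)$ for which $P_{a,\xi,\tau}$ touches $u$ at $z$ has measure at most $C(1+\alpha)^{d+1}$.*

*Proof.* For the minimizing kernel, $A(u-P)(z)\le C(1+\alpha)a$. Since $u-P$ is positive at all inputs, $0<u-P\le C(1+\alpha)a$ at the inputs indexed by $Y_0$. Now
$$P(x+e_k,t-1)-P(x-e_k,t-1)=4a(\xi_k-x_k).$$
So each $\xi_k$ lies in a fixed interval of length $C(1+\alpha)$. Given $\xi$, so does $\tau$. ∎

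The next lemma turns a bound at one cell into bounds at most of the earlier cells. Put $L=9d^2+3$.

**Lemma 3.3.** *There is a constant $\Lambda$, and for each $\mu>0$ a constant $M_\mu$, such that the following holds for large integers $r$. Let $u\ge0$ and $u\ge\mathcal M^-u$ on $Q_{\Lambda r}$. Suppose $u\le\omega$ at some cell of $Q_r(0,Lr^2)$, where $\omega>0$. Then $u\le M_\mu\omega$ and $Hu\le M_\mu\omega/r^2$ on all but a $\mu$ fraction of $Q_r$.*

*Proof.* Normalize $\omega=1$, and let $(x^+,t^+)$ be the given cell. The paraboloid $1+r^{-2}(t-t^+-|x-x^+|^2)$ is at least $u$ there, so it touches $u$ at some $z^*=(x^*,t^*)$ with $t^*\le t^+$. It is nonnegative at $z^*$, which gives $|x^*|_\infty\le2r$ and $t^*\ge(L-2)r^2$. Hence $Q_r$ lies in the convex region
$$\mathcal D=\{(x,t):|x-x^*|_1^2\le t^*-t,\ t\ge-r^2\}.$$

Let $M\ge2$ be a large constant. Let $S_k$ be the set of cells of $\mathcal D$ at which some paraboloid of opening $M^kr^{-2}$ with $\tau\ge-2r^2$ touches $u$. Then $z^*\in S_0$.

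Completing the square gives
$$P_{a,\xi_0,\tau_0}+P_{(M-1)a,\xi,\tau}=P_{Ma,\xi',\tau'},$$
where $\tau'\ge\min(\tau_0,\tau)$. The map $(\xi,\tau)\mapsto(\xi',\tau')$ is injective, with Jacobian $(1-1/M)^{d+1}$. Taking $(\xi,\tau)$ to be the touching cell shows that $S_k\subseteq S_{k+1}$.

Fix a cell $z'=(x',t')\in\mathcal D\setminus S_k$. Among the cells $z=(x,t)\in S_k$ with $|x-x'|_1^2\le t-t'$, choose one that minimizes $\Delta=t-t'\ge1$. The cell $z^*$ is a candidate. We claim that
$$\big|(S_{k+1}\setminus S_k)\cap Q_{\sqrt\Delta}(z')\big|\ge c_2\Delta^{(d+2)/2}.\tag{2}$$

Let $P$, of opening $a$, witness $z\in S_k$. Run a walk $(Z_j)$ backward in time from $z$, using at each cell a kernel that attains $\mathcal M^-u$. Stop it if it leaves $\{|x|_\infty\le\Lambda r/2\}$. Then $u(Z_j)$ is a supermartingale, so for $j\ge1$,
$$(u-P)(Z_j)>0\qquad\text{and}\qquad\mathbb E\,(u-P)(Z_j)\le Caj.\tag{3}$$

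*Case 1: $\Delta$ is at most a large constant.* The walk reaches $z'$ with probability at least $\kappa^\Delta$, so $(u-P)(z')\le Ca$. For large $M$, the paraboloid $P+P_{(M-1)a,x',t'-1}$ touches $u$ at $z'$. This proves (2).

*Case 2: $\Delta$ is larger.* The midpoint of $z$ and $z'$ lies in $\mathcal D$. The slice of $\mathcal D$ at time $\bar t=(t+t')/2$ is an $\ell^1$ ball of radius at least $\sqrt{\Delta/2}$. Move the spatial midpoint toward $x^*$ by $\ell^1$ distance $\sqrt\Delta/10$, stopping if it reaches $x^*$, and call the result $x_1$.

Put $s=\sqrt\Delta/(40(d+1))$. The cylinder $Q'=Q_{4s}(x_1,\bar t)$ lies in $\mathcal D$. Each of its cells $(x'',t'')$ satisfies $|x''-x'|_1^2\le t''-t'<\Delta$. By minimality, $Q'$ does not meet $S_k$.

Let $t_1=\lfloor\bar t\rfloor$. By Doob's inequality, the walk is stopped by time $t_1$ with probability $O(\Lambda^{-2})$. For large $\Lambda$, Lemma 3.1 and (3) therefore give a cell $z_2=(x_2,t_1)$ with $|x_2-x_1|\le s$ and $(u-P)(z_2)\le Ca\Delta$.

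Consider $P+P_{(M-1)a,\xi,\tau}$ for
$$|\xi-x_2|\le s,\qquad t_1-3s^2\le\tau\le t_1-2s^2.$$
For large $M$, each of these is at least $u$ at $z_2$, so it touches $u$ no later than time $t_1$. At the touching cell $P<u$, so the added paraboloid is positive there. That cell therefore lies in $Q'$. The parameters fill a set of measure $\Omega(s^{d+2})$, and Lemma 3.2 proves (2).

Cylinders are the balls of the metric $\max(|x|_\infty,|t|^{1/2})$. The Vitali covering lemma and (2) give
$$|\mathcal D\setminus S_{k+1}|\le(1-c_3)\,|\mathcal D\setminus S_k|.$$
Thus, for some $k$ depending on $\mu$, the set $S_k$ contains all but a $\mu/3$ fraction of $Q_r$.

At $(x,t)\in S_k$ we have $u\le P\le CM^k$. The walk from $(x,t)$ reaches $(x,t-dR)$, and each of its inputs, with probability at least $\kappa^{dR+1}$. By (3), $Hu(x,t-dR)\le CM^kr^{-2}$. The time shift loses only an $O(r^{-2})$ fraction of the cells. ∎

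**Corollary 3.4.** *For large $r$, after enlarging $M_\mu$, the following hold.*

*(a) Suppose that on $Q_{\Lambda r}$ we have $|u|\le\omega$, and either $u\ge\mathcal M^-u-\omega/r^2$ throughout or $u\le\mathcal M^+u+\omega/r^2$ throughout. Then $Hu\le M_\mu\omega/r^2$ on all but a $\mu$ fraction of $Q_r$.*

*(b) If $\mathcal M^-u-\phi\le u\le\mathcal M^+u+\phi$ on $Q_{2\Lambda r}$ for a constant $\phi\ge0$, then*
$$\operatorname{osc}_{Q_r}u\le(1-c_4)\operatorname{osc}_{Q_{2\Lambda r}}u+C\phi r^2.$$

*Proof.* For (a), apply Lemma 3.3 to $\pm u+\omega+\omega(t+\Lambda^2r^2)/r^2$.

For (b), one of $u-\inf u$ and $\sup u-u$ is at least half the oscillation on half of $Q_r(0,-Lr^2)$. Add $\phi\,(t+4\Lambda^2r^2)$ to it. By Lemma 3.3 with $\mu=1/4$, the result is at least $\operatorname{osc}_{Q_{2\Lambda r}}u/(2M_{1/4})$ throughout $Q_r$. ∎

### 3.2 Mixed Colors Force Smoothness

We use one result from the theory of viscosity solutions. Let $\mathcal P^\pm(X)$ be the maximum and minimum of $\frac12\operatorname{tr}(\Sigma X)$ over $\kappa\,\mathrm{Id}\le\Sigma\le dR^2\,\mathrm{Id}$.

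**Theorem 3.5** ([7]; see also [14]). *Let a continuous function $\bar u$ satisfy*
$$\mathcal P^-(D^2\bar u)-C\le\partial_t\bar u\le\mathcal P^+(D^2\bar u)+C$$
*in the viscosity sense on an open set. Then $\bar u$ is twice parabolically differentiable almost everywhere. That is, for almost every $Z$ there is a function $\Pi$, the sum of a quadratic in $x$ and a linear function of $t$, with $\sup_{Q_r(Z)}|\bar u-\Pi|=o(r^2)$.*

A ***block*** of size $\ell$, a power of two, is a box of $\ell^d\times\ell^2$ cells. Its ***descendants at depth*** $j$ are the $2^{j(d+2)}$ blocks of size $\ell/2^j$ that partition it.

The next definition describes what remains of $v$ after subtracting a polynomial and normalizing. Fix an integer $K\ge1$.

**Definition 3.6.** A ***frozen solution*** on a block of size $\ell$ consists of a function $u$ with $|u|\le1$, a coloring $\sigma$, kernels $A_i$ for $i\in I$, and polynomials $q_i$ of degree at most $2K$ for $i\in I\cup J$. With $A_j=0$ for $j\in J$, they must satisfy
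$$|u-\max\{Gu,\psi\}|\le\ell^{-3},\qquad|u-A_\sigma u-q_\sigma|\le\ell^{-3}$$
on the block. Here $Gu=\Phi((A_iu+q_i)_{i\in I})$ and $\psi=\Psi((q_j)_{j\in J})$. No bound is imposed on the coefficients of the $q_i$.

**Lemma 3.7.** *Take a sequence of frozen solutions with $\ell\to\infty$, and rescale their blocks to the unit cube. Suppose that some color $i^*$ has limiting lower density at least $1/m$ in every open sub-box. Then a subsequence converges locally uniformly, on an open set of full measure, to a $C^\infty$ function.*

*Proof.* We omit the sequence index and pass to subsequences freely. Limits are taken in the rescaled coordinates. We may assume that the kernels converge.

Consider the polynomials $\ell^2q_i$ for $i\in I$, and $q_j$ and $q_j-q_{j'}$ for $j,j'\in J$. We may assume that the norm of each converges in $[0,\infty]$. We may also assume that each either vanishes identically or, divided by its norm, converges to a nonzero polynomial. Removing the zero sets of these limits from the open cube leaves an open set $\Omega$ of full measure.

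Fix a closed box $U\subset\Omega$. On $U$, each listed polynomial converges or tends uniformly to $+\infty$ or $-\infty$. The order of the $q_j$ is eventually fixed on $U$, so $\psi$ is a single polynomial there, unless $J$ is empty. By a diagonal argument, it suffices to find a smooth limit in the interior of $U$.

Since $\Phi$ is monotone and commutes with adding constants, every function $P$ satisfies
$$\mathcal M^-(u-P)+GP\le Gu\le\mathcal M^+(u-P)+GP.\tag{4}$$

*Step 1: Compactness.* Put $q=G0$. Then $\ell^2q$ is bounded on $U$ or tends uniformly to $\pm\infty$. By (4), $u\ge\mathcal M^-u+q-\ell^{-3}$. If $\ell^2q\to+\infty$, then $u\ge\mathcal M^-u$ and $\ell^2Hu\to\infty$ everywhere, contradicting Corollary 3.4(a). Also $\psi\to+\infty$ is impossible, because $|u|\le1$.

If $\psi\to-\infty$, then $u\le\mathcal M^+u+q+\ell^{-3}$, and the same argument excludes $\ell^2q\to-\infty$.

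If $\psi$ converges, put $w=u-\psi$. Then $\ell^2(G\psi-\psi)=\ell^2q+O(1)$, and
$$-\ell^{-3}\le w\le\max\{\mathcal M^+w+G\psi-\psi,\ 0\}+\ell^{-3}\le\mathcal M^+w+(G\psi-\psi)^++2\ell^{-3}.\tag{5}$$
Suppose in addition that $\ell^2q\to-\infty$. For $(x_0,t_0)$ in a compact subset of the interior of $U$, let
$$\zeta=\ell^{-3}+C'\big(|x-x_0|^2+t_0-t\big)/\ell^2\qquad(t\le t_0).$$
Choose $C'$ so that $\zeta\ge w$ at the cells with an input outside $U$. Since $H\zeta=O(\ell^{-2})$, induction on $t$ using (5) gives $w\le\zeta$. Hence $|w(x_0,t_0)|\le\ell^{-3}$, so $u$ converges to a polynomial and we are done.

In the remaining cases $\ell^2q$ is bounded, and we have shown that
$$\mathcal M^-u-C\ell^{-2}\le u\le\mathcal M^+u+C\ell^{-2}\quad\text{on }U.\tag{6}$$
Here, and in the rest of this proof, $C$ may depend on $U$ and on the sequence. Iterating Corollary 3.4(b) gives asymptotic equicontinuity, so $u$ converges locally uniformly to a continuous $\bar u$.

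For smooth $\varphi$, uniformly over kernels,
$$\ell^2(A\varphi-\varphi)=\tfrac12\operatorname{tr}(\Sigma D^2\varphi)-\partial_t\varphi+o(1).$$
Evaluating (6) at local extrema of $u-\varphi$ therefore shows that $\bar u$ satisfies the hypothesis of Theorem 3.5.

If $i^*\in J$, then $|u-q_{i^*}|\le\ell^{-3}$ on an asymptotically dense set, and $\bar u$ is a polynomial. So assume $i^*\in I$. Let $\Sigma^*$ be the limiting covariance of $A_{i^*}$, and put $\mathcal L=\frac12\operatorname{tr}(\Sigma^*D^2)-\partial_t$.

*Step 2: A linear equation holds almost everywhere.* Let $\bar\psi$ be the limit of $\psi$, possibly $-\infty$. At almost every $Z$, the function $\bar u$ has an expansion $\Pi$ as in Theorem 3.5, and one of the following holds.

- $\bar u(Z)>\bar\psi(Z)$. In this case put $P=\Pi$.
- $Z$ is a density point, with respect to cylinders, of $\{\bar u=\bar\psi\}$. Then $\bar u$ and $\bar\psi$ have the same expansion at $Z$. In this case put $P=\psi$.

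Let $w=u-P$. Below, $o(\cdot)$ refers to letting first $\ell\to\infty$ and then $r\to0$. In both cases $|w|=o(r^2)$ on the lattice cylinder of radius $\Lambda r\ell$ at $Z$. By (4) and (5), near $Z$,
$$\mathcal M^-w+(GP-P)-\ell^{-3}\le w\le\mathcal M^+w+(GP-P)^++2\ell^{-3}.$$

The function $\ell^2(GP-P)$ converges uniformly to a finite continuous function. If its limit at $Z$ is nonnegative, use the left inequality. Otherwise use the right one. In either case Corollary 3.4(a) applies with radius $\lfloor r\ell\rfloor$, with $\omega=o(r^2)$, and with $\mu=1/(2m)$. So $\ell^2Hw=o(1)$ outside a $1/(2m)$ fraction of the cylinder.

The color $i^*$ has larger density than this, so the bound holds at some cell of color $i^*$. At that cell,
$$\ell^2(A_{i^*}P-P+q_{i^*})=\ell^2(A_{i^*}u+q_{i^*}-u)-\ell^2(A_{i^*}w-w)=o(1).$$
Thus $\ell^2q_{i^*}$ cannot diverge. It converges to a polynomial $\bar q$, and $\mathcal L\bar u(Z)+\bar q(Z)=0$.

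*Step 3: The equation holds in the viscosity sense.* Suppose that $\varphi$ is smooth, that $\bar u-\varphi$ has local minimum $0$ at $Z_0$, and that $\mathcal L\varphi+\bar q\ge\beta>0$ near $Z_0$. Add a constant tending to zero to $u-\varphi$, to obtain a function $w$ that is positive near $Z_0$. By (6), $w\ge\mathcal M^-w-C\ell^{-2}$.

Let $(x_0,t_0)$ be the cell nearest to $Z_0$, and fix small $\varepsilon,s>0$. Consider the paraboloids of opening $\varepsilon\ell^{-2}$ with
$$|\xi-x_0|\le s\ell,\qquad 2s^2\ell^2\le t_0-\tau\le3s^2\ell^2.$$
Each is at least $\varepsilon s^2$ at $(x_0,t_0)$. For large $\ell$, each therefore touches $w$ in $Q_{3s\ell}(x_0,t_0)$. By Lemma 3.2, the touching cells occupy a fraction of the block that is bounded below independently of $\ell$.

By Fatou's lemma, the subsequential limits of touching cells form a set of positive measure. Choose such a limit $Z$ at which Step 2 holds. A paraboloid of opening $\varepsilon$ equals $\bar u-\varphi$ at $Z$ and lies below it up to that time. Hence $D^2(\bar u-\varphi)\ge-2\varepsilon\,\mathrm{Id}$ and $\partial_t(\bar u-\varphi)\le\varepsilon$ at $Z$. It follows that
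$$0=\mathcal L\bar u(Z)+\bar q(Z)\ge\beta-(dR^2+1)\varepsilon,$$
which is false for small $\varepsilon$.

Local maxima are handled in the same way, using the other half of (6). So $\bar u$ is a viscosity solution of a constant-coefficient heat equation with a polynomial source, and it is therefore smooth. ∎

For a block $B$, let $p(B)\in\mathbb R^m$ be its vector of color frequencies. The following corollary says that, on passing to smaller blocks, either polynomial approximation improves or the colors separate.

**Corollary 3.8.** *For each $K$ there is $j_0$ such that every frozen solution on a block $B$ of size at least $2^{j_0}$ has one of the following properties.*

*(i) For some $1\le j\le j_0$, on each of at least half of the descendants at depth $j$, the function $u$ is within $2^{-jK}$ of a polynomial of degree at most $K$.*

*(ii) The mean of $|p(B')-p(B)|^2$ over the descendants $B'$ at depth $j_0$ is at least $1/j_0$.*

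*Proof.* Otherwise, take a counterexample for each $j_0$. Along a subsequence, one color has frequency at least $1/m$. Since (ii) fails, Lemma 3.7 applies and gives a smooth limit on an open set of full measure.

Choose a compact union of dyadic blocks in that set, of measure at least $1/2$. By Taylor's theorem, for some fixed large $j$, the limit is within $C2^{-j(K+1)}\le2^{-jK}/2$ of a polynomial of degree $K$ on each depth-$j$ block of the union. By uniform convergence, (i) holds for late terms, a contradiction. ∎

### 3.3 Polynomial Approximation on Most Blocks

Let $\ell_0$ be the largest power of four not exceeding $T^{1/20}$, and let $\ell_1=\sqrt{\ell_0}$. Given an integer $b\ge1$, put $K=320(b+2)$. Let $E(B)$ be the least uniform error with which a polynomial of degree at most $K$ approximates $v$ on the cells of $B$. Call $B$ ***good*** if $E(B)\le T^{-b}$.

**Theorem 3.9.** *For every $b$ there is $\theta>0$ such that, for every diffusive stencil and every block $B_0$ of size $\ell_0$ in the space-time grid, all but an $O(T^{-\theta})$ fraction of the descendants of $B_0$ of size $\ell_1$ are good.*

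*Proof.* By (A2), changing the weights on $Y_0$ by $O(h)$ turns the weights of a continuation piece at one cell of $B_0$ into a kernel $A_i$. By (A3), throughout $B_0$,
$$a_{i,y}-(A_i)_y=O(h\ell_0^2)=O(T^{-2/5}).$$
The Taylor polynomials $\hat a_{i,y}$ and $\hat f_i$ of degree $K$ have error $O(T^{-2(K+1)/5})=O(T^{-b-4})$ there.

Let $B\subseteq B_0$ be a block that is not good, with best approximant $P$. Then $|P|\le CT$ on $B$. Put
$$u=\frac{v-P}{E(B)},\qquad \pi_i=\sum_y\hat a_{i,y}\,P(x+y,t-1)+\hat f_i-P,\qquad q_i=\frac{\pi_i}{E(B)}.\tag{7}$$
Then $(F_iv-P)/E(B)=A_iu+q_i+O(T^{-2/5})$. The error is less than $\ell_0^{-3}$. So $u$, with the colors of $v$, is a frozen solution.

Take $j_0$ from Corollary 3.8 and set $\theta=1/(Kj_0^2)$. Define the potential
$$V(B)=\begin{cases}0,&B\text{ good},\\ E(B)^\theta\,(2-|p(B)|^2),&\text{otherwise}.\end{cases}$$
We claim that each block of size at least $2^{j_0}$ has a depth $1\le j\le j_0$ at which
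$$\operatorname{mean}V(B')\le2^{-jK\theta/8}\,V(B).\tag{8}$$
Since $E(B')\le E(B)$, this is trivial for good blocks. For the others, use the identity
$$\operatorname{mean}|p(B')|^2=|p(B)|^2+\operatorname{mean}|p(B')-p(B)|^2.$$
Note that $1\le2-|p|^2\le2$ and $jK\theta\le1/j_0$. In case (i) of Corollary 3.8,
$$\operatorname{mean}V(B')\le\Big(1-\tfrac14\big(1-2^{-jK\theta}\big)\Big)V(B)\le(1-jK\theta/8)\,V(B).$$
In case (ii), at depth $j_0$, the mean is at most $(1-1/(2j_0))V(B)$. Both bounds imply (8).

Starting from $B_0$, subdivide according to (8) until all sizes lie in $[\ell_1,2^{j_0}\ell_1)$. The sum of $|B|\,V(B)\,\mathrm{size}(B)^{-K\theta/8}$ never increases. So the volume-weighted mean of $V$ over the final partition is at most
$$C(\ell_1/\ell_0)^{K\theta/8}\,V(B_0)\le CT^{-(b+2)\theta}\,T^\theta.$$
A block that is not good has $V\ge T^{-b\theta}$. Such blocks therefore occupy an $O(T^{-\theta})$ fraction of $B_0$. Descendants of good blocks are good, which completes the proof. ∎

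### 3.4 Breaking Ties

Smoothness does not yet bound the divider, because two pieces may be almost tied throughout a block. A persistent tie, however, imposes two equations per unknown, and a small perturbation makes these equations inconsistent.

Assume that $n\le(2R+1)T$. Section 4 reduces to this case. Let $c\ge1$ be an integer. Choose a constant $k_0$ with $(k_0+2R)^d(k_0+1)<2k_0^{d+1}$, and put
$$g=c+3+(k_0+1)(d+1),\qquad b=g+5.$$

Add $T^{-c-2}\chi_i(x/T,t/T)$ to each $f_i$. Here $\chi_i$ is a random polynomial of degree less than $k_0$ in each variable. All coefficients are independent and uniform among the multiples of $T^{-g}$ in $[0,1]$.

The perturbed stencil is diffusive, with constants independent of the random choices. Its solution differs from the original by $O(T^{-c-1})$. From now on, $F_i$ and $v$ refer to the perturbed stencil.

**Lemma 3.10.** *With probability $1-O(1/T)$, for all $i\ne j$, every cube of $k_0^{d+1}$ cells in the space-time grid contains a cell at which*
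$$\max(|F_iv-v|,\ |F_jv-v|)\ge T^{-g}.$$

*Proof.* Fix the pair and the cube. The $2k_0^{d+1}$ residuals are affine functions of at most $(k_0+2R)^d(k_0+1)$ values of $v$. Their linear parts are not random. So a deterministic linear combination of the residuals, with weight vector $\lambda$ and $\|\lambda\|_1=1$, does not involve $v$. It is an affine function of the random coefficients.

By Lagrange interpolation, there are choices of $\chi_i$ and $\chi_j$, with real coefficients of size $O(T^{k_0(d+1)})$, whose values on the cube are the signs of the entries of $\lambda$. These choices shift the combination by $T^{-c-2}$. Hence some random coefficient enters it with a multiplier of magnitude $\Omega(T^{-c-2-k_0(d+1)})$.

Condition on the other coefficients. The combination is then smaller than $T^{-g}$ in magnitude with probability $O(T^{-d-2})$. A union bound over the $O(T^{d+1})$ cubes and pairs completes the proof. ∎

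Call a cell ***clear*** if the cube of radius $\sqrt{\ell_1}$ around it, in both space and time, lies in the space-time grid and has the following properties for some color $i$.

- On the cube, $v$ is within $T^{-b}$ of a polynomial of degree at most $K$.
- For each $j\ne i$ there is a number $\gamma_j$ with $|\gamma_j|\ge T^{4-b}$ such that $|F_jv-v-\gamma_j|\le\ell_1^{-1/5}|\gamma_j|$ on the cube.

In particular, the whole cube has color $i$.

**Theorem 3.11.** *For each $c$ there is $\delta_0>0$ such that, with probability $1-O(1/T)$, all but $O(NT^{1-\delta_0})$ cells of the perturbed diffusive stencil are clear.*

*Proof.* Assume the event of Lemma 3.10. Partition the space-time grid into blocks of size $\ell_0$, leaving over an $O(\ell_0/n+\ell_0^2/T)$ fraction of the cells. By Theorem 3.9, it suffices to consider a good block $B$ of size $\ell_1$. With $\pi_j$ defined as in (7), we have $F_jv-v=\pi_j+O(T^{-b})$ on $B$.

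Let $\pi\ne0$ have degree at most $2K$, and let $\|\pi\|$ be its supremum over the real box of $B$. By the Remez inequality [6], $|\pi|\le\varepsilon\|\pi\|$ on at most a $C\varepsilon^{1/(2K)}$ fraction of that box. By Markov's inequality for polynomials, $\pi$ varies by $O(\|\pi\|/\ell_1)$ across one cell. So the fraction of cells with $|\pi|\le\varepsilon\|\pi\|$ is at most
$$C(\varepsilon+1/\ell_1)^{1/(2K)}.\tag{9}$$

Let $i$ be the most frequent color in $B$. Then $\pi_i=O(T^{-b})$ on at least a $1/(2m)$ fraction of the cells, and (9) gives $\|\pi_i\|=O(T^{-b})$. Lemma 3.10 now forces $\|\pi_j\|\ge T^{-g}/2$ for every $j\ne i$.

Discard the cells within distance $2\sqrt{\ell_1}$ of the boundary of $B$. Also discard those at which $|\pi_j|<\ell_1^{-1/4}\|\pi_j\|$ for some $j\neq i$. By (9), this removes an $O(\ell_1^{-1/(8K)})$ fraction.

For a remaining cell $z$, put $\gamma_j=\pi_j(z)$. Then $|\gamma_j|\ge T^{-g-1}=T^{4-b}$. On the cube around $z$, the polynomial $\pi_j$ varies by $O(\ell_1^{-1/2}\|\pi_j\|)=O(\ell_1^{-1/4}|\gamma_j|)$. So $z$ is clear. ∎

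## 4 Algorithm for Diffusive Max–Min Stencils

**Reducing the Grid.** If $n>(2R+1)T$, cover the output grid by $O(N/T^d)$ cubes of side $T$. The grid cells that influence one such cube lie in a subgrid of side $(2R+1)T$. We solve these subgrids separately, supplying zeros for any missing outside values, which does not affect the required outputs. We may therefore assume $n\le(2R+1)T$ and perturb the stencil as in Section 3.4.

**Partitioning into Tiles and Epochs.** Choose a multiple $W$ of $2K$ with $W=\Theta(\sqrt{\ell_1})$ and $3W\le\sqrt{\ell_1}$. Put $s=\lfloor\sqrt W\rfloor=\Theta(T^{1/160})$. Divide space into ***tiles*** of side $W$, and time into ***epochs*** of $s$ steps. Epochs are processed in order, and the tiles of an epoch in parallel.

For a tile $X$, let $X^+$ be the set of positions within $\ell^\infty$ distance $Rs$ of it. Let $3X$ be the union of $X$ and its neighboring tiles. Place $(2K+1)^d$ equally spaced lattice ***nodes*** $x_\nu$ in the closed cube of $X$, and let $x_0$ be one of them.

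Let $\mathcal If=\sum_\nu L_\nu f(x_\nu)$ be interpolation at the nodes, of degree $2K$ in each variable. Choose a constant $\Lambda_0$ with $\sum_\nu|L_\nu|\le\Lambda_0$ on $3X$.

**Solving a Tile.** Let $\tilde v$ be the computed grid at the start $t_0$ of the epoch. For each piece $i$, let $v^i$ denote the result of applying that piece alone, starting from $\tilde v$. Define the gaps $r^i_j=F_jv^i-v^i$. The algorithm evaluates the gaps only at the nodes.

1. *Test smoothness.* Interpolate $\tilde v$ with degree $K$ in each variable, using every second node. Check that the error on $3X$ is at most $T^{1-b}$.

2. *Certify a color.* By looping over the dependency cones of the nodes, compute all $r^i_j(x_\nu,t)$ for $t_0<t\le t_0+s$. Look for a piece $i$ such that, for all these $t$, all $j\ne i$ and all $\nu$,
$$|r^i_j(x_0,t)|\ge T^{2-b},\qquad|r^i_j(x_\nu,t)-r^i_j(x_0,t)|\le\frac{|r^i_j(x_0,t)|}{2\Lambda_0},$$
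and such that the update (1), applied to $v^i$ at $(x_0,t)$, returns $v^i(x_0,t)$.

3. *Advance by FFT.* If both tests pass, write
$$v^i(x,t_0+s)=\sum_{|y|_\infty\le Rs}k_y(x)\,\tilde v(x+y)+k(x).\tag{10}$$
Compute $k_y(x_\nu)$ and $k(x_\nu)$ by running the transposed recurrence backward from each node. For $x\in X$, output
$$\sum_\nu L_\nu(x)\Big(\sum_yk_y(x_\nu)\,\tilde v(x+y)+k(x_\nu)\Big).$$
Each inner sum is one convolution.

4. *Otherwise, loop.* Apply (1) directly on the dependency trapezoid of $X$. Do the same if $3X$ leaves the grid or the epoch is incomplete.

Lemma 4.1 shows that a passed test can always be trusted. Lemma 4.2 shows that the tests pass near every clear cell.

**Lemma 4.1.** *If $|\tilde v|\le CT$ and both tests pass, then the output is within $O(T^{-b-3})$ of the result of applying (1) for $s$ steps to $\tilde v$.*

*Proof.* At each time in the epoch, $v^i$ and $r^i_j$ have representations of the form (10) on $X^+$. Their weights come from products of at most $s$ one-step operators. So (A1), (A3) and the product rule give
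$$\sum_y|\partial_x^\alpha k_y|\le C_\alpha(sh)^{|\alpha|},\qquad|\partial_x^\alpha k|\le C_\alpha s\,(sh)^{|\alpha|}.$$
Since $shW\le T^{-2/5}$, replacing these coefficients by their Taylor polynomials of degree $K$ changes (10) by $O(T^{-b-3})$. The operator $\mathcal I$ is bounded and reproduces those polynomials. Hence Step 3 returns $v^i(\cdot,t_0+s)$ to within $O(T^{-b-3})$.

By the same approximation and the first test, $r^i_j(\cdot,t)$ is within $O(T^{1-b})$ on $X^+$ of a polynomial of degree $2K$ in each variable. It is therefore within $O(T^{1-b})$ of $\mathcal Ir^i_j(\cdot,t)$. By the second test,
$$|\mathcal Ir^i_j(x,t)-r^i_j(x_0,t)|\le|r^i_j(x_0,t)|/2.$$
So $r^i_j(x,t)$ has the sign of $r^i_j(x_0,t)$ throughout $X^+$.

A max–min formula commutes with subtracting a constant and with the sign function. Hence these signs determine whether (1) returns piece $i$. It does so at $x_0$, and therefore on all of $X^+$. By induction on $t$, the nonlinear evolution of $\tilde v$ equals $v^i$ on the dependency trapezoid of $X$. ∎

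**Lemma 4.2.** *If $|\tilde v-v(\cdot,t_0)|\le T^{-b}$ and $X\times(t_0,t_0+s]$ contains a clear cell, then both tests pass.*

*Proof.* The cube around the clear cell contains $3X\times[t_0,t_0+s]$. So $\tilde v$ is within $2T^{-b}$ of a polynomial of degree $K$ on $3X$, and the first test passes.

The cube has a single color $i$. Hence $v^i-v=O(T^{-b})$ in the dependency cones of the nodes. At the nodes, for $j\ne i$,
$$r^i_j=F_jv-v+O(T^{-b})=(1+o(1))\gamma_j.$$
This gives both inequalities of the second test. The gaps have the same signs as those of $v$, so (1) returns piece $i$. ∎

We can now bound the work and span.

**Theorem 4.3.** *Fix $d,R,m,\kappa,(C_k)$ and $c>0$. There is $\delta>0$ such that, for every diffusive max–min stencil with these parameters, every $n\ge\sqrt T$, and all initial and boundary values in $[-1,1]$, the algorithm computes all $N$ values at time $T$ with error at most $T^{-c}$. The error bound holds for every outcome of the random choices. The expected work is $O(NT^{1-\delta})$, and the span is $O(T\log N)$.*

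*Proof.* We may round $c$ up to an integer. By Lemma 4.1 and induction over the epochs, the computed grid stays within $O(T^{-b-2})\le T^{-b}$ of the perturbed solution. The perturbation contributes $O(T^{-c-1})$. This proves the error bound.

Steps 1–3 take $O(s^{d+1}+W^d\log W)=O(W^d\log W)$ work per tile and epoch. Their total is $O(N(T/s)\log T)$.

Step 4 takes $O(sW^d)$ work. By Lemma 4.2, a complete tile and epoch reaches Step 4 only if none of its $sW^d$ cells is clear. On the event of Theorem 3.11, these calls cost $O(NT^{1-\delta_0})$ in total. Incomplete tiles and epochs cost $O(NT(W/n+s/T))$. The complementary event has probability $O(1/T)$ and costs $O(NT)$. So any positive $\delta<\min(\delta_0,1/160)$ works.

Each epoch has span $O(\log N+s\log W)$, which gives $O(T\log N)$ in total. ∎

The algorithm uses neither $j_0$ nor $\delta$, so all of its parameters are explicit. All numbers in it have size $T^{O(1)}$, and the analysis tolerates an additional error of $T^{-b-3}$ in each tested or output quantity. Words of $O(\log NT)$ bits therefore suffice, given coefficients to that precision.

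## 5 Max–Min Stencils without Diffusion

The Orthogonal Vectors problem asks whether two lists of $\nu$ vectors in $\{0,1\}^D$ contain an orthogonal pair. The Orthogonal Vectors conjecture states that no randomized algorithm solves it in time $\nu^{2-\varepsilon}D^{O(1)}$ for any $\varepsilon>0$. It follows from the randomized Strong Exponential Time Hypothesis [20].

A ***shift*** is a piece of the form $v(x+y,t-1)$. Shifts satisfy (A1) and (A3), but not (A2). The following argument uses standard simulation ideas for cellular automata.

**Proposition 5.1.** *There is a fixed one-dimensional max–min formula of shifts with the following property. If it can be evaluated on $0/1$ data to error $1/3$ in $O(NT^{1-\delta})$ expected time on a word RAM, for some $\delta>0$, then the Orthogonal Vectors conjecture is false.*

*Proof.* A fixed cellular automaton of radius one solves Orthogonal Vectors in $\nu D^{O(1)}$ space and time, as follows. Use $2\nu$ segments of length $O(D)$. They hold the second list written twice, and the first $\nu$ of them also hold the first list. In each synchronous round of $D^{O(1)}$ steps, each segment holding a pair sets a flag if the pair is orthogonal. Every segment then passes its vector from the second list to the left. After $\nu$ rounds the flags give the answer.

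Encode each symbol $\alpha$ by the word $1\,1\,0\,e_\alpha\,0$, where $e_\alpha$ is the indicator vector of $\alpha$. Consider each triple of symbols, and each position in the middle word whose bit is $1$ after one step. Form the minimum of the shifts that point from that position to the ones in the encoded triple. The stencil is the maximum of all these minima.

Adjacent ones occur only at the start of a word. So a minimum equals $1$ exactly when its alignment and its triple match the configuration, and the stencil simulates the automaton. After padding with blank symbols, both $N$ and $T$ are $\nu D^{O(1)}$. The assumed algorithm would then take $\nu^{2-\delta}D^{O(1)}$ time. ∎

## 6 Conclusion and Future Work

For diffusive max–min stencils, a polynomial speedup at any fixed polynomial precision requires no knowledge of the divider. Diffusion and a negligible perturbation make the divider sparse, and a constant number of sample points per tile certifies its absence.

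The main open problem is the size of $\delta$. A divider that behaves like a hypersurface would suggest about $N\sqrt T$ work, but we do not know whether $\delta$ can even be made independent of $c$. It is also open whether positive weights suffice when the pieces have different drifts of constant size, and whether exact evaluation admits a similar speedup.
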